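\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{Implicit Regularization in Wide and Deep ReLU Networks\\ on High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the square loss, no nontrivial function of the parameters describes the implicit regularization of a ReLU neuron on all datasets, although the $\ell_2$ norm does so approximately. We prove that on high-dimensional data, the $\ell_2$ norm also describes wide and deep networks, with all layers trained from a vanishing initialization. For positive labels and \emph{any depth and width}, we identify the limit of gradient flow exactly. Its norm is minimal on an open set of datasets, and is within a factor $1+O(\sqrt{n/d})$ of minimal for $n$ Gaussian inputs with an intercept in dimension $d\gtrsim n\log n$. For labels of both signs and nearly orthogonal inputs, we show that depth-$2$ networks with biases and of width at least $Cn\log n$ converge to an interpolator of nearly minimal norm. On noisy Gaussian mixtures this interpolator overfits benignly.
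\end{abstract}

\section{Introduction}

An overparameterized network can fit its training set in many ways, and most of them predict badly. Gradient methods tend to find good ones without being asked to. The usual explanation is \emph{implicit regularization}: among the solutions with zero loss, training selects one that minimizes some function $\calr(\theta)$ of the parameters, and a small value of $\calr$ implies generalization.

For ReLU networks with the square loss, \citet{vs} showed that this explanation cannot be exactly right. Already for one neuron, a function $\calr$ that works for every dataset is constant away from the origin. They also showed that for one neuron the $\ell_2$ norm is correct up to a factor of $2$, and they proposed approximate descriptions as a way forward. The real question is whether such a description holds for networks that are large enough to overfit. The main positive answer that assumes no teacher is due to \citet{bpf}. It requires depth $2$, exactly orthogonal inputs, and a width exponential in the sample size.

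We give positive answers without these requirements. The number of examples is $n$, the input dimension is $d$, and the initialization scale tends to zero while the data stay fixed.
\begin{itemize}
\item We first consider networks of arbitrary depth and width, with positive labels and positively correlated inputs. Under a condition on the data alone, gradient flow that escapes the origin converges to zero loss. Its weight matrices tend to rank one, and the learned function tends to the positive part of the minimum-norm linear interpolator (Theorem~\ref{thm:deep}). A wide Gaussian initialization escapes with probability tending to one.
\item On an open set of datasets, this limit has exactly the smallest $\ell_2$ norm among all interpolating ReLU networks of the same depth. For Gaussian inputs with an intercept, it is minimal up to a factor $1+O(\sqrt{n/d})$ as soon as $d\gtrsim n\log n$ (Corollary~\ref{cor:gauss}). Neither the condition nor the factor deteriorates with depth or width.
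\item We then allow labels of both signs, for depth $2$ and nearly orthogonal inputs. Gradient flow converges to an interpolator of nearly minimal norm, close to an explicit two-neuron network (Theorem~\ref{thm:two}). With biases, width $Cn\log n$ suffices.
\item This description yields generalization. On a Gaussian mixture with label noise, the network fits every noisy label, and its error on clean test labels is exponentially small in the signal-to-noise ratio (Corollary~\ref{cor:benign}).
\end{itemize}

Near-orthogonality is not a routine perturbation of orthogonality here. The time spent near saddles diverges as the initialization shrinks, so any fixed correlation between inputs eventually overwhelms the initial activation pattern.

The results do not settle the whole question. We do not treat labels of both signs at depth $3$ or more, or at depth $2$ with polynomial width and no biases. We also do not quantify how small the initialization must be.

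\subsection*{Related Work}

For orthogonal inputs, \citet{bpf} proved convergence to a minimum-norm interpolator, assuming that for each sign some neuron is initially active on all examples of that sign. We take this assumption from them. We observe that biases make it likely at nearly linear width. \citet{town} study orthogonal inputs under mild overparameterization, where learning is incremental. \citet{dana} prove convergence of the loss for weakly correlated inputs. \citet{lai} bound the distance between the limit of gradient descent and the minimum-norm solution for shallow ReLU models on high-dimensional random data. These are the closest works to Theorem~\ref{thm:two}, which trains both layers of an arbitrarily wide network from a random initialization. \citet{cel} and \citet{bf} analyze depth-$2$ networks with a one-neuron teacher and a linear teacher, respectively.

The alignment of neurons near the origin was identified by \citet{maennel}. For deep ReLU networks, \citet{bsj} prove a low-rank bias of the optimal direction of escape from the origin. \citet{kh} follow the flow beyond the origin for networks with locally Lipschitz gradients, which excludes the ReLU. Studying vanishing initialization through trajectories that start at the origin at time $-\infty$ is an idea of \citet{li} and \citet{jacot}. For deep linear networks, the bias toward the minimum-norm predictor is known \citep{yun}.

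For classification losses on nearly orthogonal data, the implicit bias was described by \citet{fvbsh}, and benign overfitting was proved by \citet{fcb}. See \citet{survey} for a survey.

\section{Preliminaries}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\sigma(z)=\max\{z,0\}$. Inequalities between vectors or matrices are entrywise, except for $\preceq$. The inputs $x_1,\ldots,x_n$ are linearly independent and form the rows of $X$. Their Gram matrix is $G=XX^\top$, and the label vector is $y$. The minimum-norm linear interpolator is $\beta^*=X^\top G^{-1}y$.

\textbf{Networks.} A network of depth $L\ge2$ has parameters $\theta=(W_1,\ldots,W_L)$ and computes
\[
N_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\reals~.
\]
First-layer biases are modelled by appending a constant coordinate to the input. The residuals are $r_i=y_i-N_\theta(x_i)$, and the loss is $\cl=\frac12\norm r^2$. Let $\opt_L$ be the infimum of $\norm\theta^2$ over all depth-$L$ networks with zero loss, of any widths.

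\textbf{Gradient flow.} Let $D(\theta;x)$ be the convex hull of the gradients of $\theta\mapsto N_\theta(x)$ returned by backpropagation, where each neuron may use any value $\sigma'(0)\in[0,1]$. A \emph{trajectory} is an absolutely continuous solution of
\[
\dot\theta\in\sum_i r_i\,D(\theta;x_i)~.
\]
This includes the Clarke subgradient flow and every fixed convention for $\sigma'(0)$. Our results hold for all trajectories. Statements about derivatives hold for almost every time. We start from $\alpha\theta_0$ and let $\alpha\to0$.

We use three standard facts. First, the chain rule along absolutely continuous curves holds with every element of $D$ \citep{bp}. In particular $\dot\cl=-\norm{\dot\theta}^2$. Second, $D$ is locally bounded with a closed graph and convex values. Hence locally uniform limits of solutions are solutions, also under a vanishing additive perturbation \citep{ac}. Third, for each hidden neuron, the squared norm of the incoming weights minus that of the outgoing weights is constant \citep{du}.

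\section{Warm up -- linear networks}
\label{sec:linear}

Consider a linear network with $W_1=u_1w^\top$ and $W_l=\norm w\,u_lu_{l-1}^\top$ for $l\ge2$, where the $u_l$ are unit vectors and $u_L=1$. Gradient flow preserves this form and keeps the $u_l$ fixed. After multiplying the time element by $\norm w^{L-1}$, the solution that leaves the origin is
\begin{equation}
\label{eq:path}
w'=X^\top r~,\qquad r=y-\norm w^{L-1}Xw~,\qquad w(0)=0~.
\end{equation}
We recall the known behavior of this path.

\begin{lemma}
\label{lem:path}
Along Eq.~\ref{eq:path}, $\norm r$ is non-increasing and $\beta=\norm w^{L-1}w$ tends to $\beta^*$.
\end{lemma}
\begin{proof}
We have $\beta'=\norm w^{L-1}(I+(L-1)ww^\top/\norm w^2)X^\top r$, and therefore
\[
(\norm r^2)'\le-2\norm w^{L-1}\lambda_{\min}(G)\norm r^2~.
\]
So $\norm r<\norm y$ at positive times, and from any such time on $\norm w$ is bounded below. Thus $r\to0$. Finally, $\beta$ stays in the span of the inputs.
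\end{proof}

We call a dataset \emph{admissible} for depth $L$ if $y>0$, $G>0$, and $Xw(t)>0$ for all $t>0$ along Eq.~\ref{eq:path}. The next lemma gives two sufficient conditions that do not involve $L$. Here $\mathrm{Var}(y)$ is the empirical variance of the labels.

\begin{lemma}
\label{lem:adm}
A dataset with $y>0$ and $G>0$ is admissible for every depth in each of the following cases.
\begin{enumerate}
\item[(a)] The number $\eta=y_{\min}\mathrm{Var}(y)/(160\,y_{\max}^3)$ is positive, and $G=I+\rho\one\one^\top+E$ with $\rho\ge0$ and
\[
\norm{E^ku}_\infty\le\eta^k\norm u_\infty\qquad\text{for } u\in\{y,\one\} \text{ and all } k\ge1~.
\]
\item[(b)] The component $y^\perp$ of $y$ orthogonal to the top eigenvector of $G$ satisfies $2\norm{y^\perp}<y_{\min}$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:adm}. In (a), the correlation $\rho$ may be arbitrarily large. The condition on $E$ holds, for example, if its absolute row sums are at most $\eta$.

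\begin{remark}
\label{rem:shift}
By (b), any linearly independent inputs with any real labels become admissible after two shifts. First add a large constant to the labels. Then append a large constant coordinate to the inputs, which makes the top eigenvector tend to $\one/\sqrt n$.
\end{remark}

\section{The implicit regularization of deep networks on admissible data}
\label{sec:deep}

\subsection{The limit does not depend on the architecture}

Some condition on $\theta_0$ is necessary, since a network whose last hidden layer is inactive on all inputs never moves. Let
\[
F(\theta)=\sum_iy_iN_\theta(x_i)~.
\]
We say that $\theta_0$ \emph{escapes} if there are $B,\nu>0$ with the following property: for all small $\alpha$, every trajectory from $\alpha\theta_0$ visits a point with $0<\norm\theta\le B\alpha$ and $F(\theta)\ge\nu\norm\theta^L$. This holds trivially if $F(\theta_0)>0$. For wide networks it is typical, as we show in Appendix~\ref{app:escape}.

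\begin{lemma}
\label{lem:escape}
Fix the depth and a dataset with $y>0$. Let all hidden layers have width $m$, and let $\theta_0$ have i.i.d.\ centered Gaussian entries. Then $\theta_0$ escapes with probability tending to $1$ as $m\to\infty$.
\end{lemma}

\begin{theorem}
\label{thm:deep}
Consider a ReLU network of any depth $L\ge2$ and any widths, an admissible dataset, and a point $\theta_0$ that escapes. For all small $\alpha$, every trajectory from $\alpha\theta_0$ converges to a point $\theta(\infty)$ with zero loss. As $\alpha\to0$, the distance from $\theta(\infty)$ to the set of networks of the form
\[
W_l=\norm{\beta^*}^{1/L}\,u_lu_{l-1}^\top~,\qquad u_0=\beta^*/\norm{\beta^*}~,\qquad u_1,\ldots,u_L \text{ nonnegative unit vectors},
\]
tends to zero. In particular, $\norm{\theta(\infty)}^2\to L\norm{\beta^*}^{2/L}$, and $N_{\theta(\infty)}(x)\to\sigma(\inner{\beta^*,x})$ uniformly on the unit sphere.
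\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app:deep} for the full proof)]
After a time shift, the trajectories converge along a subsequence to one that leaves the origin at time $-\infty$. Its asymptotic directions are critical points of $F$ on the sphere. Since $y>0$ and $G>0$, these critical points have rank one, and their nonzero neurons are active on every input.

The difficulty comes from neurons that are negligible at time $-\infty$ but not zero. A priori they could have any activation pattern and matter later. However, a neuron that is never larger than the whole network must grow, on average, at least as fast as the network does. This is the maximal possible rate, and it forces the neuron to align as well. So every nonzero neuron is initially active on every input, and the limiting trajectory follows Eq.~\ref{eq:path}. Admissibility keeps the neurons active forever. A local gradient inequality then transfers convergence to the original trajectories.
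\end{proof}

\begin{remark}
For a nonnegative target, the square loss of $\sigma(\inner{\beta^*,x})$ is at most that of $\inner{\beta^*,x}$. Hence, on admissible samples, risk bounds for minimum-norm linear regression apply to the limiting ReLU network of any depth.
\end{remark}

\subsection{$\calr$ is the $\ell_2$ norm, exactly or approximately}

We now compare the limit with all interpolating ReLU networks, including those that are nonlinear on the data.

\begin{proposition}
\label{prop:opt}
\begin{enumerate}
\item[(a)] If $G\ge0$ and $G^{-1}y\ge0$, then $\opt_L\ge L\norm{\beta^*}^{2/L}$.
\item[(b)] If $G=I+\rho\one\one^\top+E$ with $\rho\ge0$ and $\norm E\le\epsilon<1$, then $\opt_L\ge\left(\frac{1-\epsilon}{1+\epsilon}\right)^{1/L}L\norm{\beta^*}^{2/L}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\theta$ have zero loss, and set $\Pi=\prod_{l\ge2}\norm{W_l}_F$. By the AM-GM inequality, $\norm\theta^2\ge L(\Pi\norm{W_1}_F)^{2/L}$.

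(a) Let $\lambda=G^{-1}y$. For any $w$, the sum $\sum_i\lambda_i\sigma(\inner{w,x_i})$ is the inner product of $w$ with a partial sum of $\sum_i\lambda_ix_i=\beta^*$. Since $G\ge0$, it is at most $\norm w\norm{\beta^*}$. Also $N_\theta(x)\le|W_L|\cdots|W_2|\,\sigma(W_1x)$, with entrywise absolute values. Therefore
\[
\norm{\beta^*}^2=\sum_i\lambda_iN_\theta(x_i)\le\Pi\,\Big\|\sum_i\lambda_i\sigma(W_1x_i)\Big\|\le\Pi\norm{W_1}_F\norm{\beta^*}~.
\]

(b) Let $x_i^\circ=e_i+\sqrt\rho\,e_0\in\reals^{n+1}$, with Gram matrix $G_\circ$. Then $(1-\epsilon)G_\circ\preceq G\preceq(1+\epsilon)G_\circ$. So there is a linear map $T$ with $Tx_i^\circ=x_i$ and $\norm T^2\le1+\epsilon$. Write $N_\theta(x)=\phi(W_1x)$, where $\phi$ is $\Pi$-Lipschitz and $\phi(0)=0$. Put $V=W_1T$ and $c=\phi(\sqrt\rho\,Ve_0)$.

Define $b_i=y_i-c$ for $i\ge1$ and $b_0=c/\sqrt\rho$, with $b_0=0$ if $\rho=0$. Then $\inner{b,x_i^\circ}=y_i$ for $i\ge1$, and $|b_i|\le\Pi\norm{Ve_i}$ for $i\ge0$. Hence
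\[
(1-\epsilon)\norm{\beta^*}^2\le y^\top G_\circ^{-1}y\le\norm b^2\le(1+\epsilon)\Pi^2\norm{W_1}_F^2~.\qedhere
\]
\end{proof}

\begin{corollary}
\label{cor:gauss}
Fix positive, non-constant labels, and let $\eta$ be as in Lemma~\ref{lem:adm}. The following statements hold simultaneously for all depths, all widths and all escaping $\theta_0$.
\begin{enumerate}
\item[(a)] If $G>0$ and the absolute row sums of $G-I$ are less than $\eta$, then $\lim_{\alpha\to0}\norm{\theta(\infty)}^2=\opt_L$.
\item[(b)] Let $x_i=(\xi_i,1)$ with independent $\xi_i\sim\mathcal N(0,I_d/d)$, and let $d\ge C\eta^{-2}n\log n$ for an absolute constant $C$. With probability at least $1-C/n$, the dataset is admissible and
\[
\lim_{\alpha\to0}\norm{\theta(\infty)}^2\le\Big(1+\frac CL\sqrt{\frac nd}\Big)\opt_L~.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), the Neumann series gives $G^{-1}y\ge(y_{\min}-y_{\max}\eta/(1-\eta))\one>0$. Apply Lemma~\ref{lem:adm}(a) with $\rho=0$, Theorem~\ref{thm:deep} and Proposition~\ref{prop:opt}(a).

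For (b), write $G=I+\one\one^\top+E$. With probability at least $1-2e^{-n}$ we have $\norm E=O(\sqrt{n/d})$, and then $G>0$. Fix $u\in\{y,\one\}$. The law of $E$ is invariant under orthogonal conjugation, so the component of $E^ku$ orthogonal to $u$ has a uniformly random direction in $u^\perp$. Except with probability $n^{-2k}$, this direction has sup-norm $O(\sqrt{k\log n/n})$. By a union bound, for all $k\ge1$,
\[
\norm{E^ku}_\infty\le\norm E^k\big(1+O(\sqrt{k\log n})\big)\norm u_\infty\le\eta^k\norm u_\infty~.
\]
Apply Lemma~\ref{lem:adm}(a), Theorem~\ref{thm:deep} and Proposition~\ref{prop:opt}(b).
\end{proof}

\section{Depth-$2$ networks with labels of both signs}
\label{sec:two}

If the labels have both signs, then one ReLU neuron cannot fit them. Gradient flow typically fits one sign, stalls near a saddle, and then fits the other. We analyze this for $N_\theta(x)=\sum_{j=1}^ma_j\sigma(\inner{w_j,x})$.

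\subsection{$\calr$ is approximately the $\ell_2$ norm}

Assume that all labels are nonzero. For $s\in\{+,-\}$, let $I_s$ be the set of examples whose label has sign $s$, and put
\[
Y_s=\norm{y_{I_s}}~,\qquad\beta_s=\sum_{i\in I_s}|y_i|\,x_i~.
\]
The dataset is \emph{$\delta$-orthogonal} if, for every $i$, row $i$ of $G-I$ has norm at most $\delta|y_i|/\norm y$. For inputs from $\mathcal N(0,I_d/d)$ and any labels of comparable magnitudes, this holds with high probability for $\delta=O(n/\sqrt d)$.

We call $\theta_0$ \emph{covering} if it satisfies two conditions. First, $|a_j|\ge\norm{w_j}$ and $a_j\neq0$ for all $j$. Second, for each sign $s$ there is a neuron $j$ such that $a_j$ has sign $s$ and $\inner{w_j,x_i}>0$ for all $i\in I_s$.

\begin{theorem}
\label{thm:two}
For every $K$ there is a constant $C$ such that the following holds for all $n$, $d$ and $m$. Let the dataset be $\delta$-orthogonal with $0<\delta\le1/C$, let $Y_\pm\ge\norm y/K$, and let $\theta_0$ be covering. For all small $\alpha$, every trajectory from $\alpha\theta_0$ converges to a point $\theta(\infty)$ with zero loss, and
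\[
\norm{\theta(\infty)}^2\le2(1+C\delta)(Y_++Y_-)\le(1+3C\delta)\,\opt_2~.
\]
Moreover, as $\alpha\to0$, uniformly in $x$,
\[
\big|N_{\theta(\infty)}(x)-\sigma(\inner{\beta_+,x})+\sigma(\inner{\beta_-,x})\big|\le C\delta\norm y\norm{Xx}+o(1)\norm x~.
\]
\end{theorem}
\begin{proof}[Proof sketch (see Appendix~\ref{app:two} for the full proof)]
We never compare with the orthogonal dynamics over long times. While the neurons of one sign are small, their best growth rate is the distance from the origin to an explicit polytope. A neuron that misses an example has a strictly smaller rate, so it is negligible when that sign emerges.

Until a class is almost fitted, the neurons of the other sign are switched off on it. Its examples then obey the same non-expansive linear equation, and are fitted together. The errors are proportional to the length of the trajectory and not to its duration. For the same reason, the later interaction between the classes can be controlled by Gronwall's inequality in arc length.
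\end{proof}

\subsection{The limit generalizes}

Consider the following distribution. A clean label $\tilde y$ is uniform in $\{\pm1\}$. The input is $x=\tilde y\mu+\xi$ with $\xi\sim\mathcal N(0,I_d)$. The observed label is $\tilde y$, flipped independently with probability at most $1/4$.

We train the network $\sum_ja_j\sigma(\inner{w_j,x}+b_j)$. In $\theta_0$, the neurons are independent, with $w_j\sim\mathcal N(0,I_d/d)$, $b_j\sim\mathcal N(0,1)$, and $a_j=\pm\norm{(w_j,b_j)}$ with a uniformly random sign.

\begin{corollary}
\label{cor:benign}
There are absolute constants $C,c>0$ such that the following holds. Suppose that
\[
d\ge C(n^2+n\norm\mu^2)~,\qquad n\norm\mu^4\ge Cd~,\qquad m\ge Cn\log n~.
\]
With probability at least $1-C/n$, for all small $\alpha$, every trajectory converges to a network that fits all $n$ noisy labels exactly and satisfies
\[
\Pr_{(x,\tilde y)}\big[\tilde y\,N_{\theta(\infty)}(x)\le0\big]\le\exp(-c\,n\norm\mu^4/d)~.
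\]
\end{corollary}
The proof is in Appendix~\ref{app:benign}. The exponent has the same order as in the result of \citet{fcb} for the logistic loss.

\appendix

\section{Proof of Lemma~\ref{lem:adm}}
\label{app:adm}

Write $z=Xw$ and $a=\norm w^{L-1}$. Then $z'=Gr$ and $r=y-az$.

\subsection{Proof of part (a)}

Scaling the labels only rescales the path and its time, so assume $y_{\max}=1$. Let $\bar y$ be the mean label, and put $v=\mathrm{Var}(y)\le1/4$, $c=y_{\min}/2$ and $\epsilon=10\eta=cv/8$.

The path $z$ stays in the span of the vectors $E^ky$ and $E^k\one$, $k\ge0$. On this span, $\norm u_*=\sup_{k\ge0}\eta^{-k}\norm{E^ku}_\infty$ is a norm. It satisfies $\norm y_*=\norm\one_*=1$ and $\norm{Eu}_*\le\eta\norm u_*$. Decompose $z=Ay+B\one+e$, where $A,B,e$ start at zero and
\[
A'=1-aA~,\qquad B'=\rho\inner{\one,r}-aB~,\qquad e'=Er-ae~.
\]
Consider the maximal initial interval on which $\norm r_*\le10$. There $\norm e_*\le\epsilon A$, by variation of constants. Set
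\[
\kappa=aA~,\qquad\kappa_0=\frac{\norm y}{\norm{y-(c+\epsilon)\one}}\in(1,4]~.
\]
We claim that $B+cA\ge0$ and $\kappa\le\kappa_0$ on this interval. Both hold at time $0$, where $(B+cA)'>0$. While they hold,
\begin{equation}
\label{eq:zpos}
z\ge A\big(y-(c+\epsilon)\one\big)\ge Ay/4~.
\end{equation}

Suppose that $\kappa=\kappa_0$. Then Eq.~\ref{eq:zpos} gives $a\norm z\ge\norm y$, so $\inner{w,w'}=\inner{z,r}\le0$ and $a'\le0$. Hence $\kappa'=a(1-\kappa)+a'A<0$.

Suppose instead that $B+cA=0$. Then the mean of $r$ is at least $\bar y-\kappa_0(\bar y-c+\epsilon)$. Since $\kappa_0^2=(\bar y^2+v)/((\bar y-c-\epsilon)^2+v)$, this is nonnegative if
\[
4\epsilon\bar y^2(\bar y-c)\le v(c-\epsilon)(2\bar y-c+\epsilon)~.
\]
The left side is at most $4\epsilon\bar y$, and the right side is at least $vc\bar y/2=4\epsilon\bar y$. Thus $(B+cA)'=\rho\inner{\one,r}+c>0$, which proves the claim.

Since $\norm r\le\norm y$, the mean of $az$ is at most $2$ in absolute value. Therefore $|aB|\le2+4+4\epsilon$. From $r=(1-\kappa)y-aB\one-ae$ we get $\norm r_*\le9+8\epsilon<10$. So the interval is unbounded, and Eq.~\ref{eq:zpos} holds at all times.

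\subsection{Proof of part (b)}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_k$. Then $z=\sum_k\psi_k\inner{y,v_k}v_k$, where $\psi_k'=\lambda_k(1-a\psi_k)$ and $\psi_k(0)=0$. As long as $a\psi_1\le1$, comparison gives $0\le\psi_k\le\psi_1$, and so $z_i\ge\psi_1(y_i-2\norm{y^\perp})>0$. If $a\psi_1$ ever reaches $1$, then $\norm r\le\norm{y^\perp}<y_{\min}$ at that time. By Lemma~\ref{lem:path} this bound persists, and hence $az=y-r>0$.

\section{Proofs for Section~\ref{sec:deep}}

We write $DF(\theta)=\sum_iy_iD(\theta;x_i)$. Let $h_i^l$ be the output of layer $l$ on $x_i$, with $h_i^0=x_i$. Let $\delta_i^l$ be the backpropagated derivative of the network output with respect to the preactivations of layer $l$, with $\delta_i^L=1$. The $W_l$-block of a backpropagation gradient is $\delta_i^l(h_i^{l-1})^\top$.

\subsection{Proof of Lemma~\ref{lem:escape}}
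\label{app:escape}

Escaping is invariant under scaling $\theta_0$, so take the variance to be $1/m$. The $W_L$-block of every element of $DF$ is $H=\sum_iy_ih_i^{L-1}$, and $H\ge y_1h_1^{L-1}\ge0$.

With probability tending to one, all weight matrices have spectral norm at most $3$. Also, in probability, $\norm{h_1^{L-1}}^2\to2^{1-L}\norm{x_1}^2$ and $F(\theta_0)=W_LH\to0$. The spectral bounds make $H$ Lipschitz on the unit ball around $\theta_0$, uniformly in $m$. So there are $h,R>0$, independent of $m$, such that with probability tending to one, $\norm H\ge h$ on the ball of radius $R$ around $\theta_0$ and $F(\theta_0)\ge-hR/6$.

In this ball, $\phi(t)=\theta(\alpha^{2-L}t)/\alpha$ satisfies $\dot\phi=g+O(\alpha^L)$ with $g\in DF(\phi)$ and $\norm g\ge h$. For small $\alpha$ it follows that
\[
\tfrac{d}{dt}F(\phi)\ge\norm g^2/2\ge\max\{h^2/2,\ h\norm{\dot\phi}/3\}~.
\]
Hence $\phi$ leaves the ball, and $F(\phi)\ge hR/6$ at the exit point. Thus $\theta_0$ escapes.

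\subsection{Proof of Theorem~\ref{thm:deep}}
\label{app:deep}

Take any sequence $\alpha_k\to0$ and corresponding trajectories $\theta_k$. It suffices to prove the conclusions along a subsequence.

\subsubsection{A trajectory that leaves the origin}

Put $s=\norm\theta/\sqrt L$ and $\bar\theta=\theta/s$. Let primes denote derivatives in the time $\tau$ given by $d\tau=s^{L-2}dt$. By homogeneity, for some $g\in DF(\bar\theta)$,
\begin{equation}
\label{eq:polar}
\begin{gathered}
(\log s)'=F(\bar\theta)+O(s^L)~,\qquad\bar\theta'=g-F(\bar\theta)\bar\theta+O(s^L)~,\\
F(\bar\theta)'=\norm{g-F(\bar\theta)\bar\theta}^2+O(s^L)~.
\end{gathered}
\end{equation}
After renaming $\nu$, each $\theta_k$ visits a point with $s=O(\alpha_k)$ and $F(\bar\theta)\ge2\nu$. Fix a small $s_0$. While $s\le s_0$ and $F(\bar\theta)\ge\nu$, we have $(\log s)'\ge\nu/2$, so $F(\bar\theta)$ decreases by at most $O(s_0^L/\nu)<\nu$ in total. Hence both inequalities persist until $s$ reaches $s_0$. Shift time so that this happens at $t=0$.

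The time elapsed before $t=0$ diverges with $k$, because $\dot s=O(s)$. For $t\ge0$ we have $\norm{\theta_k(t)-\theta_k(0)}^2\le t\,\cl(\theta_k(0))$. So a subsequence converges locally uniformly to a trajectory $\theta$ defined on $\reals$. As $t\to-\infty$, this trajectory has $\tau\to-\infty$, $s=O(e^{\nu\tau/2})$ and $F(\bar\theta)\ge\nu$.

Every hidden neuron of $\theta$ has equal incoming and outgoing norms, and so $\norm{W_l}_F=s$ for all $l$. The derivative of a neuron's norm is locally bounded by a multiple of that norm. Hence each neuron is either always zero or never zero. We delete those that are always zero.

\subsubsection{The asymptotic directions have rank one}

By Eq.~\ref{eq:polar}, $F(\bar\theta)$ is monotone up to an integrable error. It therefore tends to some $\lambda>0$ as $\tau\to-\infty$. Let $\bar\theta^*$ be a limit point of $\bar\theta$ as $\tau\to-\infty$. The corresponding time shifts of $\bar\theta$ converge along a subsequence to a solution of $\bar\theta'=g-F(\bar\theta)\bar\theta$ on which $F$ is constant. Such a solution is stationary. Thus $\lambda\bar\theta^*\in DF(\bar\theta^*)$, that is,
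\begin{equation}
\label{eq:kkt}
\lambda W_l^*=\sum_iy_i\,\delta_i^l(h_i^{l-1})^\top~,
\end{equation}
where $\delta_i^l$ is averaged over choices of $\sigma'(0)$.

Since $y>0$ and hidden outputs are nonnegative, downward induction gives $W_l^*\ge0$ for $l\ge2$ and $\delta_i^l\ge0$ for all $l$. Every nonzero row of $W_1^*$ is then a nonnegative combination of the inputs. As $G>0$, it is strictly active on all of them. A nonzero neuron in a higher layer has nonnegative incoming weights, supported on nonzero neurons. By upward induction it is also strictly active on all inputs.

Zero neurons of $\bar\theta^*$ have no outgoing weights. So $\delta_i^l$ depends neither on $i$ nor on the choices of $\sigma'(0)$, and $DF(\bar\theta^*)$ is a single point. For any $\bar\theta$, define
\[
u_l=\lambda^{-1}\sum_iy_ih_i^l(\bar\theta)\quad(0\le l<L)~,\qquad u_L=1~.
\]
At $\bar\theta^*$, Eq.~\ref{eq:kkt} reads $W_l^*=\delta^lu_{l-1}^\top$, and also $u_l=W_l^*u_{l-1}$. Since $\norm{W_l^*}_F=1$, all the $u_l$ are unit vectors, $\delta^l=u_l$, and $W_l^*=u_lu_{l-1}^\top$. In particular $\lambda=\norm{X^\top y}$.

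This holds at every limit point. By compactness, as $\tau\to-\infty$,
\begin{equation}
\label{eq:asym}
\bar\theta'\to0~,\qquad u_l'\to0~,\qquad\delta_i^l=u_l+o(1)~,\qquad h_i^l=\inner{u_0,x_i}u_l+o(1)\quad(l\ge1)~.
\end{equation}
Here everything is evaluated at $\bar\theta$, and the estimate for $\delta_i^l$ holds for all choices of $\sigma'(0)$.

\subsubsection{Every neuron is active on every input}

Fix a neuron of $\theta$ in hidden layer $l$. It may vanish in $\bar\theta^*$. Write its incoming and outgoing weights as $\varrho p$ and $\varrho q$ with unit vectors $p,q$, and put
\[
P=\inner{p,u_{l-1}}~,\qquad Q=\inner{q,u_{l+1}}~,\qquad\Gamma=\sum_iy_i\sigma(\inner{p,h_i^{l-1}})~.
\]
By Eq.~\ref{eq:asym}, $(\varrho q)'=\varrho(\Gamma u_{l+1}+o(1))$. Hence $(\log\varrho)'=Q\Gamma+o(1)$.

If $l\ge2$, then $\Gamma=\lambda\sigma(P)+o(1)$. If $l=1$, then $\Gamma=\max_S\inner{p,\sum_{i\in S}y_ix_i}$. Since $G>0$, this is at most $\lambda$, with equality only at $p=u_0$.

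We have $\varrho\le s$ and $(\log s)'\to\lambda$. Therefore $\limsup_{\tau\to-\infty}Q\Gamma\ge\lambda$, since otherwise $\varrho/s$ would diverge backward in time. It follows that $\min\{P,Q\}\to1$ along some sequence $\tau\to-\infty$.

Choose $c\in(0,1)$ so close to $1$ that, for very negative $\tau$, the inequality $P\ge c$ makes the neuron strictly active on all inputs. In that case $\Gamma=\lambda P$ and $(\varrho p)'=\varrho(\lambda Qu_{l-1}+o(1))$, so
\[
P'=\lambda Q(1-P^2)+o(1)~,\qquad Q'=\lambda P(1-Q^2)+o(1)~.
\]
For very negative $\tau$, the function $\min\{P,Q\}$ is thus increasing whenever it lies in $[c,(1+c)/2]$. It exceeds $(1+c)/2$ at arbitrarily early times, so it is at least $c$ at all sufficiently early times. There are finitely many neurons. Hence at all sufficiently early times, all of them are strictly active on all inputs.

\subsubsection{Convergence}

While all neurons are strictly active on all inputs, $\theta$ follows the gradient flow of a linear network. That flow conserves $W_{l+1}^\top W_{l+1}-W_lW_l^\top$ \citep{ach}, and these matrices vanish at time $-\infty$. Since $W_L$ is a row vector, $\theta$ has the rank-one form of Section~\ref{sec:linear}. Strict activity and $F>0$ allow us to choose the signs so that the fixed unit vectors $u_1,\ldots,u_L$ are positive and $Xw>0$.

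The preactivations of layer $l$ are $s^{l-1}\inner{w,x_i}u_l$, so this regime lasts as long as $Xw>0$. With the time element $s^{L-1}dt$, the vector $w$ satisfies the differential equation in Eq.~\ref{eq:path}. It leaves $0$ at a finite time, because its derivative tends to $X^\top y\ne0$ there. By admissibility the regime never ends. By Lemma~\ref{lem:path}, $\theta(t)$ tends to a network $\theta^*$ of the form in the theorem, and $\cl(\theta^*)=0$.

It remains to return to $\theta_k$, in the original architecture. Near $\theta^*$ we have $\inner{\delta_i^1,W_1x_i}=N_\theta(x_i)\ge y_i/2$, so $\norm{\delta_i^1}$ is bounded below. This also holds for averages over choices of $\sigma'(0)$. Hence, for some $c'>0$, every trajectory near $\theta^*$ satisfies
\[
\norm{\dot\theta}^2\ge\Big\|\sum_ir_i\delta_i^1x_i^\top\Big\|_F^2\ge\lambda_{\min}(G)\sum_ir_i^2\norm{\delta_i^1}^2\ge c'^2\cl~.
\]
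Then $\frac{d}{dt}\sqrt\cl\le-\frac{c'}2\norm{\dot\theta}$. A trajectory that comes close enough to $\theta^*$ therefore stays nearby, has remaining length at most $2\sqrt\cl/c'$, and converges to zero loss. Taking first $t$ and then $k$ large, we conclude that $\theta_k(\infty)$ exists, has zero loss, and tends to $\theta^*$.

\section{Proofs for Section~\ref{sec:two}}

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

By homogeneity assume $\norm y=1$, so that $\norm{G-I}\le\delta$. The letter $C$ denotes constants that depend only on $K$, and $\delta$ is small in terms of $K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\alpha\to0$. They may depend on all fixed quantities, but are uniform in time and over trajectories.

\subsubsection{Basic estimates}

Let $A_j=|a_j|$. The quantity $A_j^2-\norm{w_j}^2$ is constant, nonnegative and $O(\alpha^2)$. Put
\[
z_j=Xw_j~,\qquad P_j=\{i:z_{ji}>0\}~,\qquad q_i=r_i/y_i~,\qquad p_{ji}=a_j\sigma'(z_{ji})r_i~.
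\]
Then $\dot w_j=X^\top p_j$ and $\dot a_j=\inner{r,\sigma(z_j)}$. Moreover $\norm{z_j}\le2A_j$, and for small $\alpha$ we have $\norm r\le2$ and $\norm{p_j}\le2A_j$. Since $\dot z_j=Gp_j$,
\begin{equation}
\label{eq:cross}
|\dot z_{ji}-p_{ji}|\le\delta|y_i|\norm{p_j}~.
\end{equation}
For $i\notin P_j$, almost everywhere either $p_{ji}=0$ or $\dot z_{ji}=0$. By Eq.~\ref{eq:cross}, these coordinates of $p_j$ have total norm at most $\delta\norm{p_j}$. Hence
\begin{equation}
\label{eq:speed}
A_j\norm{r_{P_j}}\le\norm{p_j}\le2A_j\norm{r_{P_j}}~,\qquad|\dot A_j|\le2A_j\norm{r_{P_j}}\le4A_j~.
\end{equation}
In particular, the set $J_s$ of neurons whose output weight has sign $s$ does not change. Let $V=(\sum_j\norm{p_j}^2)^{1/2}$, so that $\norm{\dot\theta}\le CV$.

We fix below a constant $b\ge4$ that depends only on $K$, and we assume $b\delta\le1/4$. We also fix a small $\lambda>0$ that depends on the data, $m$ and $\delta$. Define
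\[
t_s=\inf\Big\{t:\sum_{j\in J_s}A_j^2=\lambda^2\Big\}~,\qquad\tau_s=\inf\Big\{t:\min_{i\in I_s}q_i=b\delta\Big\}~,\qquad\varrho(t)=\sum_{s:\,t\ge\tau_s}\norm{r_{I_s}}~.
\]
By Eq.~\ref{eq:speed}, $t_s\to\infty$ as $\alpha\to0$. For small $\lambda$, we also have $q_i\ge1/2$ on $I_s$ until time $t_s+1$, so $\tau_s\ge t_s+1$.

Let $i\in I_s$ and $t<\tau_s$, and suppose $z_{ji}>0$. Eq.~\ref{eq:cross} gives
\begin{equation}
\label{eq:mono}
\dot z_{ji}\ge\tfrac12A_j|y_i|q_i\quad(j\in J_s)~,\qquad\dot z_{ji}\le-\tfrac12A_j|y_i|q_i\quad(j\in J_{-s})~.
\end{equation}
So before $\tau_s$, a neuron of $J_s$ never loses an example of $I_s$. A neuron of $J_{-s}$ is active on $I_s$ before $\tau_s$ only during an initial time interval, which we call its \emph{transient}. On the transient $\int A_j=O(\alpha)$, and hence $A_j=O(\alpha)$. Consequently,
\begin{equation}
\label{eq:dormant}
\norm{(r-y)_{I_s}}\le2\lambda^2+o(1)\qquad\text{for }t\le t_s~.
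\end{equation}
Activity on the wrong class before that class is fitted can only decrease $A_j$. So for $j\in J_s$,
\begin{equation}
\label{eq:growth}
\dot A_j\le2A_j\big(\norm{r_{P_j\cap I_s}}\,1_{t<\tau_s}+\varrho\big)~.
\end{equation}
After the transient, the right side also bounds $\norm{p_j}$ and $|\dot A_j|$.

Let $\cc_s$ be the set of $j\in J_s$ that satisfy $A_j\ge\sqrt\alpha$ and $I_s\subseteq P_j$ at time $t_s$. Their transients end before $t_s$. Let $[0,T)$ be the maximal interval on which the following hold for both signs:
\begin{enumerate}
\item[(B1)] $R(t):=\int_0^t\varrho<1$.
\item[(B2)] If $t\ge t_s$ and $j\in\cc_s$, then $I_s\subseteq P_j$.
\item[(B3)] If $t_s\le t\le\tau_s$, then $\max_{I_s}q_i<2\min_{I_s}q_i$.
\end{enumerate}
We work on $[0,T)$ and prove each condition with room to spare. This will show that $T=\infty$.

\subsubsection{Before time $t_s$}

For $j\in J_s$ and $t\le t_s$, Eq.~\ref{eq:mono}, Eq.~\ref{eq:growth} and (B1) give
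\[
\int_0^t\norm{p_j}\le4\sum_{i\in I_s}\sigma(z_{ji}(t))+2\lambda+o(1)\le(8n+2)\lambda+o(1)~.
\]
We take $\lambda$ so small that the sum of these bounds over $j$ is at most $1$, and that $2\lambda\le\delta\min_i|y_i|$.

\begin{lemma}
\label{lem:junk}
If $t_s<T$, then $\min\{\tau_s,T\}-t_s=O(1)$. Moreover, every $j\in J_s\setminus\cc_s$ satisfies $A_j=o(1)$ on $[t_s,T)$ and $\int_{t_s}^T\norm{p_j}=o(1)$.
\end{lemma}
\begin{proof}
We treat the signs in increasing order of $t_s$. For $S\subseteq I_s$ and $\kappa\in\{0,1\}$, let
\[
Q_\kappa(S)=\Big\{\sum_{i\in S}|y_i|x_i-\sum_{k\in I_{-s}}c_k|y_k|x_k:\ 0\le c_k\le\kappa\Big\}~.
\]
Removing a term $|y_i|x_i$ with $i\in S$ from a point of this polytope decreases its squared norm by at least $(1-3\delta)y_i^2$. Let $\Lambda_\kappa$ be the distance of $Q_\kappa(I_s)$ from the origin. Then there is $\gamma>0$, depending only on the data, such that $Q_\kappa(S)$ is at distance at most $\Lambda_\kappa-\gamma$ for every $S\ne I_s$.

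Set $\kappa=1$ for $t<t_{-s}$ and $\kappa=0$ afterwards. Let $e(t)$ be the distance from $r$ to the vector that equals $y$ on $I_s$ and $\kappa y$ on $I_{-s}$. For $t\le t_s$, Eq.~\ref{eq:dormant} gives
\[
e(t)\le4\lambda^2+o(1)+\norm{r_{I_{-s}}}\,1_{t\ge t_{-s}}~.
\]
The last term has integral $O(1)$, by (B1) and the lemma for the earlier sign.

Let $j\in J_s$ miss an example of $I_s$ at time $t_s$. By Eq.~\ref{eq:mono}, it misses that example at all earlier times. Hence
\begin{equation}
\label{eq:slow}
\dot A_j\le\min_{v\in Q_\kappa(P_j\cap I_s)}\inner{v,w_j}+2eA_j\le(\Lambda_\kappa-\gamma+2e)A_j~.
\end{equation}
Now let $k\in J_s$ be a neuron that is initially active on all of $I_s$. It remains so until $\tau_s$. Let $u_\kappa$ be the direction of the point of $Q_\kappa(I_s)$ nearest to the origin, and put $U_\kappa=\inner{u_\kappa,w_k}\le A_k$. The vector $\dot w_k/A_k$ is within $2e$ of $Q_\kappa(I_s)$, so
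\[
\dot U_\kappa\ge(\Lambda_\kappa-2e)A_k~.
\]
While $\kappa=1$, we have $2e\le\Lambda_1/2$. By Eq.~\ref{eq:mono}, $A_k$ is at least a fixed multiple of $\alpha$. Hence $U_1\ge\alpha$ after time $O(1)$, and from then on $\frac d{dt}\log U_1\ge\Lambda_1-2e$.

While $\kappa=0$, we have $U_0=\sum_{I_s}|y_i|z_{ki}/\norm{\beta_s}$. Integrating Eq.~\ref{eq:mono} over the preceding unit of time gives $U_0\ge A_k/C$. Hence $\frac d{dt}\log U_0\ge\Lambda_0-Ce$.

Comparing with Eq.~\ref{eq:slow}, for small $\lambda$ we obtain $A_j(t_s)\le O(1)e^{-\gamma t_s/2}A_k(t_s)=o(1)$. So all neurons of $J_s\setminus\cc_s$ are $o(1)$ at time $t_s$.

Some $j\in\cc_s$ therefore has $A_j(t_s)\ge\lambda/\sqrt m$. Fix $i\in I_s$. By Eq.~\ref{eq:mono}, $z_{ji}(t_s+1)$ is bounded below independently of $\alpha$, and $\dot z_{ji}\ge b\delta|y_i|z_{ji}/4$ until $\tau_s$. On the other hand, $z_{ji}^2/2\le A_jz_{ji}\le|y_i|+o(1)$ until $\tau_s$. This proves the bound on the time. The remaining claims follow from Eq.~\ref{eq:growth} and (B1).
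\end{proof}

\subsubsection{Between times $t_s$ and $\tau_s$}

Let $q=\min_{I_s}q_i$, so that $\norm{r_{I_s}}\le2q$ by (B3). Define the following vectors, indexed by $j\in\cc_s$:
\[
A=(A_j)~,\qquad\zeta_i=(z_{ji}/|y_i|)\quad(i\in I_s)~,\qquad\zeta=Y_s^{-2}\sum_{i\in I_s}y_i^2\zeta_i~.
\]
By Lemma~\ref{lem:junk} and the bound on the transients,
\begin{equation}
\label{eq:q}
q_i=1-\inner{A,\zeta_i}+o(1)~.
\end{equation}
Eq.~\ref{eq:growth} and (B1) give $A_j(t)\le C(A_j(t_s)+\int_{t_s}^tqA_j)$. For $t\ge t_s+1$, the first term is at most $C$ times the second, because $q\ge1/2$ on $[t_s,t_s+1]$. Also $\dot\zeta_i\ge qA/2$ by Eq.~\ref{eq:mono}, and $\norm{z_j}\le2A_j$. So for $t\ge t_s+1$,
\begin{equation}
\label{eq:align}
A\le C\zeta_i~,\qquad\zeta\le CA~.
\end{equation}
With Eq.~\ref{eq:q}, this yields $\norm A\le C$ and $\norm\zeta\le C$. It also yields $\frac d{dt}\norm\zeta\ge q\norm A/C$. Hence $\int q\norm A\le C$, and by Eq.~\ref{eq:growth} the integral of $(\sum_{\cc_s}\norm{p_j}^2)^{1/2}$ over this phase is at most $C$.

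For $i,k\in I_s$, Eq.~\ref{eq:cross} and Eq.~\ref{eq:q} show that
\[
\tfrac d{dt}(\zeta_i-\zeta_k)=-AA^\top(\zeta_i-\zeta_k)+\xi~,\qquad\norm\xi\le2\delta\Big(\sum_{j\in\cc_s}\norm{p_j}^2\Big)^{1/2}+o(1)~.
\]
The linear part is non-expansive, the initial difference is at most $2\delta$, and the phase lasts $O(1)$. Therefore
\begin{equation}
\label{eq:homog}
\norm{\zeta_i-\zeta_k}\le C_0\delta~,\qquad|q_i-q_k|\le C_0\delta~,
\end{equation}
where $C_0$ does not depend on $b$. Choose $b=\max\{4,2C_0\}$. Then (B3) holds with $3/2$ in place of $2$. At time $\tau_s$ we have $q_i\le2b\delta$ on $I_s$, and so $\norm A\ge1/C$ by Eq.~\ref{eq:q} and Eq.~\ref{eq:align}.

\subsubsection{After time $\tau_s$}

For $j\in\cc_s$, both $|\dot A_j|$ and $\norm{p_j}$ are now at most $2\varrho A_j$. So $A_j$ changes by a factor of at most $e^{2R}$. Combining the three phases for both signs, we get
\begin{equation}
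\label{eq:length}
\norm a\le C~,\qquad\int_0^TV\le C~.
\end{equation}
Let $h_i=(\sigma(z_{ji}))_{j\le m}$. For $i\in I_s$ and $t\ge\tau_s$, the chain rule, Eq.~\ref{eq:cross} and (B2) give
\begin{equation}
\label{eq:res}
\dot r_i=-M_ir_i-\inner{h_i,\dot a}+\eta_i~,\qquad M_i\ge\norm A^2\ge1/C~,\qquad|\eta_i|\le C\delta|y_i|V~.
\end{equation}

We first bound the interaction between the classes. For $j\in J_s$ let $\omega_j=\norm{(z_j)_{I_{-s}}}$, and let $\omega^2$ be the sum of $\omega_j^2$ over all neurons. For $j\in J_s$ and $k\in I_{-s}$ we have $z_{jk}p_{jk}=-A_j|y_k|q_k\sigma(z_{jk})$, which is nonpositive before $\tau_{-s}$. Hence on all of $[0,T)$,
\[
\dot\omega\le\delta V+C\varrho~,\qquad\text{and so}\qquad\omega\le C(\delta+R)~.
\]
Write $\dot a=H_++H_-$ with $H_s=\sum_{I_s}r_ih_i$. Coordinate by coordinate, using Eq.~\ref{eq:speed},
\[
|\inner{H_s,H_{-s}}|\le\sum_j\norm{r_{I_s}}\,\norm{r_{P_j}}\cdot2A_j\omega_j\le2\norm{r_{I_s}}\,\omega V~.
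\]
Multiply Eq.~\ref{eq:res} by $r_i$, sum over $I_s$, and drop the term $-\norm{H_s}^2$. This gives
\[
\tfrac d{dt}\norm{r_{I_s}}\le-\norm{r_{I_s}}/C+C(\delta+R)V~.
\]
Since $\norm{r_{I_s}(\tau_s)}\le C\delta$, integration gives $R(t)\le C\delta+C\int_0^tRV$. By Gronwall's inequality and Eq.~\ref{eq:length},
\begin{equation}
\label{eq:R}
R\le C\delta~,\qquad\omega\le C\delta~.
\end{equation}
This improves (B1).

For (B2) we need a bound for each example. Fix $i\in I_s$ and let $R_i(t)=\int_{\tau_s}^t|q_i|$. After $\tau_s$, the vector $(z_{ji})_{j\le m}$ moves by at most $C|y_i|(R_i+\delta)$. At time $\tau_s$, the part of $h_i$ in $J_s$ has norm at most $C|y_i|$, and the part in $J_{-s}$ is $o(1)$. Thus
\[
|\inner{h_i,\dot a}|\le C|y_i|\big(\norm{\dot a_{J_s}}+(R_i+\delta)V\big)~.
\]
By Eq.~\ref{eq:R} and Lemma~\ref{lem:junk}, $\int_{\tau_s}^T\norm{\dot a_{J_s}}\le C\delta$. So Eq.~\ref{eq:res} gives $R_i\le C\delta+C\int R_iV$, and hence $R_i\le C\delta$. For $j\in\cc_s$, we conclude from Eq.~\ref{eq:cross} and Eq.~\ref{eq:align} that
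\begin{equation}
\label{eq:margin}
|z_{ji}(t)-z_{ji}(\tau_s)|\le CA_j(\tau_s)|y_i|(R_i+\delta R)\le C\delta\,z_{ji}(\tau_s)~.
\end{equation}
This improves (B2). Therefore $T=\infty$.

\subsubsection{The limit}

Both $t_s$ are finite, since by Eq.~\ref{eq:mono} the preactivations of a neuron that is active on $I_s$ grow exponentially until $\tau_s$. By Lemma~\ref{lem:junk}, both $\tau_s$ are finite. The trajectory converges by Eq.~\ref{eq:length}, and its limit has zero loss because $\varrho$ is integrable.

Let $\zeta^s\ge0$ be the vector $\zeta(\tau_s)$, padded with zeros outside $\cc_s$. Let $W$ be the limiting first layer and $Z=WX^\top$. By Lemma~\ref{lem:junk} and Eqs.~\ref{eq:homog}, \ref{eq:R} and~\ref{eq:margin}, $Z$ is within Frobenius distance $C\delta$ of the matrix whose $i$-th column is $|y_i|\zeta^s$ for $i\in I_s$. The component of $W$ orthogonal to the inputs never moves, so $W=ZG^{-1}X+O(\alpha)$. Hence
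\[
\Big\|Wx-\sum_s\inner{\beta_s,x}\zeta^s\Big\|\le C\delta\norm{Xx}+o(1)\norm x~,\qquad\Big\|W-\sum_s\zeta^s\beta_s^\top\Big\|_F\le C\delta~.
\]
By Eq.~\ref{eq:q} and Eq.~\ref{eq:R}, the limit also satisfies $|\sum_jA_j\zeta_j^s-1|\le C\delta$. Together with the first estimate, this gives the claimed form of $N_{\theta(\infty)}$.

The second estimate and $A_j=\norm{w_j}+O(\alpha)$ show that $(A_j)_{j\in J_s}$ is within $C\delta$ of $Y_s\zeta^s$. Thus $\sum_{J_s}A_j^2\le Y_s+C\delta$, and $\norm{\theta(\infty)}^2\le2(1+C\delta)(Y_++Y_-)$.

Finally, any interpolating depth-$2$ network satisfies, for each sign $s$,
\[
Y_s\le\sum_{j\in J_s}|a_j|\,\norm{Xw_j}\le\frac{\sqrt{1+\delta}}2\sum_{j\in J_s}\big(a_j^2+\norm{w_j}^2\big)~.
\]
Hence $\opt_2\ge2(Y_++Y_-)/\sqrt{1+\delta}$, which completes the proof.

\subsection{Proof of Corollary~\ref{cor:benign}}
\label{app:benign}

Up to a change of time, training is gradient flow with inputs $(x_i,1)/\sqrt d$ and labels $y_i/\sqrt d$. We apply Theorem~\ref{thm:two} to this dataset, with $K=2$ and a small absolute constant $\delta$.

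By standard Gaussian and binomial tail bounds, the following hold with probability $1-O(1/n)$. Each $I_s$ has at least $n/4$ elements, and $s\sum_{I_s}\tilde y_i\ge n/5$. We have $\sum_i\inner{\mu,\xi_i}^2\le4n\norm\mu^2$. Every row of $G-I$ has norm
\[
O\Big(\sqrt{n/d}+\sqrt n\,\big(\norm\mu^2+\norm\mu\sqrt{\log n}+1\big)/d\Big)\le\delta/\sqrt n~.
\]
In particular, the dataset is $\delta$-orthogonal.

Given the data, each $\inner{w_j,x_i}$ in $\theta_0$ is Gaussian with variance at most $1+n^{-1/2}$. Let $t$ be the point at which the standard Gaussian tail equals $1/(2n)$, and let $t'=t\sqrt{1+n^{-1/2}}$. By a union bound, $\inner{w_j,x_i}\ge-t'$ for all $i$ with probability at least $1/2$. Since $t^2=O(\log n)$, the independent event $b_j>t'$ has probability $\Omega(1/n)$. So with probability $\Omega(1/n)$, a neuron has a prescribed sign and is active on all examples. As $m\ge Cn\log n$, the initialization is covering with probability $1-O(1/n)$.

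Theorem~\ref{thm:two} now gives interpolation. We evaluate the limit at a cluster center $\tilde y\mu$. The assumptions force $\norm\mu\ge3/\delta$. Hence the vector with entries $\inner{(x_i,1),(\tilde y\mu,1)}/\norm\mu^2$ is within $\delta\sqrt n$ of the vector with entries $\tilde y\tilde y_i$. The last estimate of the theorem then yields
\[
\tilde y\,N_{\theta(\infty)}(\tilde y\mu)\ge\Big(\frac15-O(\delta)\Big)\frac{n\norm\mu^2}d-o(1)\ge\frac{n\norm\mu^2}{10d}~.
\]
Adding the test noise $\xi$ changes the output by at most $S(\xi)=\sum_j|a_j|\,|\inner{w_j,\xi}|$. Both the mean and the Lipschitz constant of $S$ are at most $\norm{\theta(\infty)}^2/2$, which is $O(\sqrt{n/d})$ by the theorem. Since $n\norm\mu^4\ge Cd$, Gaussian concentration gives
\[
\Pr\big[S(\xi)\ge n\norm\mu^2/(10d)\big]\le\exp(-c\,n\norm\mu^4/d)~.
\]

\end{document}
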